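# Selecting Policies by Differencing: A Short Proof of Support Recovery for Treatment Variant Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker who tests many combinations of interventions needs to know which changes in dosage matter. Treatment variant aggregation (TVA), due to Banerjee et al. (2025), answers this with a preconditioned LASSO, and its main theorem says that the answer is correct with probability tending to one. The original proof combines a general LASSO theorem with a calculation of the design's smallest singular value. This note gives a proof that needs neither. With $M$ arms, the estimator thresholds signed sums of at most $2^M$ cell means, so a Gaussian tail bound suffices. The argument also gives a sharper probability bound and allows larger designs. Consistency and normality of the pooled estimates follow in a few lines, with a correction to the rate stated in the arXiv version.

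## 1. Introduction

A government choosing among incentives, reminders, and outreach must also choose how much of each to provide. Crossing $M$ arms at $R$ dosages produces $K=R^M$ policies, each observed on a small sample. Banerjee et al. (2025), henceforth BCD, propose TVA to reduce this list.¹ They write policy effects as sums of marginal effects, select the nonzero marginals by LASSO after a Puffer transformation, and pool the policies that the selected marginals do not distinguish.

Their guarantees all rest on their Proposition 2.1, which says that the selection step recovers the sign of every marginal effect. Their proof, the only one I know of, invokes Theorem 1 of Jia and Rohe (2015). That theorem requires a lower bound on the smallest singular value of the design. To obtain one, BCD pass to a limiting Gram matrix, split it into blocks, and factor each block as a Kronecker power. They then invert the factor and use the known spectrum of a tridiagonal matrix.

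An example shows why none of this is needed. Take two arms, and let $\bar y_{[r,s]}$ be the mean outcome at dosages $r$ and $s$. The OLS estimate of the marginal effect at $[2,2]$ is a difference in differences,

$$
\bar y_{[2,2]}-\bar y_{[2,1]}-\bar y_{[1,2]}+\bar y_{[1,1]}.
$$

The four means are independent, so their variances add. The Puffer LASSO keeps this marginal exactly when the displayed number exceeds half the penalty in absolute value.

The general proof has three steps. The first writes each OLS coefficient as a signed sum of at most $2^M$ cell means. The second shows that the Puffer LASSO thresholds these coefficients. The third is a union bound.

Each ingredient has a history. The differencing formula is Möbius inversion on a product of chains (Rota, 1964). BCD display two-arm cases of it, and Fang, Guntuboyina, and Sen (2021) work with the same cumulative-sum design on a lattice. The thresholding identity is Theorem 1 of Rohe (2015), extending Tibshirani (1996); BCD cite Rohe's note for their implementation. Jia and Rohe (2015) obtain a bound of the same exponential form for general designs. The closest earlier application is Qian and Jia (2012), who treat what amounts to a single arm, again through the smallest singular value. The contribution here is to combine the first two ingredients so that the spectral analysis disappears. Both are proved below.

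The same reasoning shortens BCD's two results on estimation after selection. One of them cannot be proved as stated: the rate in their Proposition 2.2 can fail when $K$ grows. Section 2.3 gives a counterexample and a valid rate.

¹ Statements and numbering refer to the September 2022 version of arXiv:2104.09645. I have not compared them with the journal version.

## 2. Treatment Variant Aggregation by Differencing

### 2.1. Overview and Setup

A *policy* is a vector $k\in\{0,\dots,R-1\}^M$ of dosages, where $0$ means that the arm is off. Unit $i\in\{1,\dots,n\}$ receives policy $k(i)$, and $T$ is the $n\times K$ matrix with $T_{ik}=\mathbf 1\{k(i)=k\}$. Let $n_k$ be the number of units given policy $k$, let $\bar y_k$ be their mean outcome, and put $N:=\min_k n_k$.

For two dosages, write $s\preceq r$ if either $s=r=0$ or $1\le s\le r$. For two policies, write $\ell\preceq k$ if $\ell_m\preceq k_m$ in every arm $m$. Thus $\ell\preceq k$ means that the two policies use the same arms and that no dosage of $\ell$ exceeds that of $k$.

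Define the $K\times K$ matrix $L$ by $L_{k\ell}=\mathbf 1\{\ell\preceq k\}$. The policy effects $\beta^0$ and the *marginal effects* $\alpha^0$ are related by $\beta^0=L\alpha^0$, and

$$
y=T\beta^0+\epsilon=X\alpha^0+\epsilon,\qquad X:=TL. \tag{2.1}
$$

The support is $S_\alpha:=\{k:\alpha^0_k\neq0\}$. The quantities $M$, $R$, and $\alpha^0$ may all depend on $n$.

### 2.2. Support Selection

Let $X=UDV'$ be the thin singular value decomposition, so that $U'U=V'V=VV'=I_K$. The *Puffer transformation* is $F:=UD^{-1}U'$, and the estimator is

$$
\widetilde\alpha:=\operatorname*{argmin}_{a\in\mathbb R^K}\ \|Fy-FXa\|_2^2+\lambda_n\|a\|_1. \tag{2.2}
$$

It is well defined when $N\ge1$. An empty cell is counted as a failure of selection.

**Assumption 1** (Design growth). $R\ge3$, $K<n$, and $K=O(n^\gamma)$ with $0\le\gamma<1/2$.

**Assumption 2** (Effect size). $|S_\alpha|<K$, and there is a constant $c>0$ such that $|\alpha^0_k|>c$ for every $k\in S_\alpha$.

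**Assumption 3** (Noise). The $\epsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ constant.

**Assumption 4** (Penalty). $\lambda_n\ge0$, $\lambda_n\to0$, and $\lambda_n^2n^{1-2\gamma}/\log n\to\infty$.

**Assumption 5** (Randomization). $T$ is independent of $\epsilon$, and $\mathrm P(N\ge\rho n/K)\to1$ for some constant $\rho>0$.

Assumptions 1–4 are BCD's Assumptions 2–5. Their Assumption 1 describes admissible pools and plays no part in selection. Assumption 5 is a weaker form of the equal-probability randomization that they use implicitly when their Lemma A.1 gives every policy frequency $1/K$.

Both usual forms of that randomization satisfy Assumption 5 with $\rho=1/2$. If the sample is split as evenly as possible, then $N=\lfloor n/K\rfloor\ge n/(2K)$. If policies are drawn independently and uniformly, Chebyshev's inequality and a union bound give $\mathrm P(N<n/(2K))\le4K^2/n\to0$.

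**Proposition 2.1.** *Under Assumptions 1–5,*

$$
\mathrm P\big(\operatorname{sign}(\widetilde\alpha)=\operatorname{sign}(\alpha^0)\big)\to1.
$$

*Moreover, whenever $N\ge1$ and $\lambda_n\le c$,*

$$
\mathrm P\big(\operatorname{sign}(\widetilde\alpha)\ne\operatorname{sign}(\alpha^0)\mid T\big)\le\delta_n:=2K\exp\left(-\frac{N\lambda_n^2}{2^{M+3}\sigma^2}\right). \tag{2.3}
$$

The first assertion is BCD's theorem. Appendix A proves this proposition and the two that follow.

**Remark 1.** The bound (2.3) improves on the spectral one. Suppose the cells have equal size and let $t=\lambda_n/2$. BCD's exact singular value, inserted into the theorem of Jia and Rohe, gives

$$
2K\exp\left(-\frac{nt^2}{2\sigma^2K\mu^M}\right),\qquad \mu=4\sin^2\left(\frac{R-3/2}{R-1/2}\cdot\frac\pi2\right)>2.6.
$$

Inequality (2.3) replaces $\mu$ by $2$. It also shows that Assumptions 1 and 4 can be replaced by

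$$
\lambda_n\le c\qquad\text{and}\qquad 2^MK\log(2K)=o(n\lambda_n^2).
$$

Since $2^M\le K^{0.631}$ for $R\ge3$, a suitable penalty exists for every $\gamma\le0.61$. When $M$ is bounded, one exists for every $\gamma<1$.

### 2.3. Consistency of the Pooled Estimator

Given a set $S$ of marginals, attach to each policy $k$ the set $\{\ell\in S:\ell\preceq k\}$. Policies with the same nonempty set are *pooled*, and those with the empty set are *pruned*. This is BCD's Algorithm 2. Applied to $S_\alpha$ it gives the pools $S_{TVA}$, and applied to the support of $\widetilde\alpha$ it gives $\widehat S_{TVA}$.

Suppose $S_\alpha\neq\emptyset$. Let $s:=|S_{TVA}|$, and let $Z$ be the $n\times s$ matrix of indicators of the true pools. Because $\beta^0_k=\sum_{\ell\in S_\alpha,\ \ell\preceq k}\alpha^0_\ell$, the effect $\beta_k^0$ is constant on each pool and is zero for pruned policies. Hence

$$
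y=Z\eta^0+\epsilon, \tag{2.4}
$$

where $\eta^0$ lists the effects of the pools. Write $N_*\ge N$ for the number of units in the smallest true pool. The TVA estimator $\hat\eta$ is OLS of $y$ on the indicators of $\widehat S_{TVA}$.

**Proposition 2.2.** *Suppose Assumptions 1–5 hold, $N\ge1$, and $\lambda_n\le c$. For every $u>0$, with probability at least $1-\delta_n-2se^{-u}$ given $T$,*

$$
\widehat S_{TVA}=S_{TVA}\qquad\text{and}\qquad\|\hat\eta-\eta^0\|_\infty\le\sigma\sqrt{2u/N_*}.
$$

*In particular, $\|\hat\eta-\eta^0\|_\infty\le\sigma\sqrt{2K\log n/(\rho n)}$ with probability tending to one.*

BCD state the bound $C\sqrt{\log n/n^{1-\gamma/2}}$ for every $C>0$. Taking $u$ to be a small multiple of $\log n$ recovers that bound, with probability tending to one, when $s$ is bounded and $N_*$ is at least of order $n^{1-\gamma/2}$. This includes the case $\gamma=0$. Without further conditions, however, their bound is false.

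**Example 1.** Let $0<\gamma<1/2$ and $K\asymp n^\gamma$. Split the sample as evenly as possible and take $\lambda_n=1/\log n$. Let $\alpha^0$ equal $1$ at $[R-1,\dots,R-1]$ and $0$ elsewhere. All the assumptions hold, and the only pool is a single cell with $N_*\asymp n^{1-\gamma}$ units.

With probability tending to one, $\hat\eta$ is the mean of that cell, whose error is $\mathcal N(0,\sigma^2/N_*)$. Measured in standard deviations of this error, BCD's bound is of order $n^{-\gamma/4}\sqrt{\log n}\to0$. It therefore holds with probability tending to zero. Their proof bounds the least eigenvalue of $Z'Z/n$ below by $K^{-1/2}$, whereas here it is of order $K^{-1}$.

### 2.4. Asymptotic Normality

When the pools are correctly selected, $\hat\eta$ is a vector of Gaussian sample means, so no central limit theorem is required. Discarding the event of incorrect selection is a standard device (Pötscher, 1991).

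Put $\widehat W:=\sigma^{-1}(Z'Z)^{1/2}(\hat\eta-\eta^0)$ when $\widehat S_{TVA}=S_{TVA}$. Otherwise let $\widehat W$ and $\hat\eta-\eta^0$ take arbitrary values in $\mathbb R^s$.

**Proposition 2.3.** *Under Assumptions 1–5, the total variation distance between the law of $\widehat W$ and $\mathcal N(0,I_s)$ tends to zero, even if $s$ grows. If $s$ is fixed and $Z'Z/n\to_pH$ with $H$ nonsingular, then*

$$
\sqrt n(\hat\eta-\eta^0)\rightsquigarrow\mathcal N(0,\sigma^2H^{-1}).
$$

This gives BCD's Proposition 2.3. Their covariance is $H^{-1}JH^{-1}$ with $J=\operatorname{plim}Z'\operatorname{Var}(\epsilon)Z/n$, and $J=\sigma^2H$ under Assumption 3. As in their paper, the conclusion depends on Assumption 2 and is not uniform over marginal effects near zero (Leeb and Pötscher, 2005).

## 3. Conclusion

In a fully crossed experiment, the selection step of TVA compares differences of neighboring cell means with a threshold. Its reliability is governed by how many means enter each difference and how many units enter each mean. Counting these proves the support recovery theorem, and the properties of the pooled estimator are then those of sample averages.

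## Appendix A. Proofs

The only probability estimate used is the Gaussian tail bound: a centered normal variable with variance at most $v$ exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2v)}$.

**Proof of Proposition 2.1.** Condition on $T$, with $N\ge1$ and $\lambda_n\le c$.

*Step 1: OLS takes differences of cell means.* In a single arm,

$$
\mathbf 1\{\ell_m=k_m\}=\mathbf 1\{\ell_m\preceq k_m\}-\mathbf 1\{k_m\ge2\}\,\mathbf 1\{\ell_m\preceq k_m-1\}.
$$

Multiplying over the $M$ arms gives

$$
\mathbf 1\{\ell=k\}=\sum_{j\in B(k)}(-1)^{\|k-j\|_1}L_{j\ell}.
$$

Here $B(k)$ consists of the policies obtained from $k$ by choosing any subset of the arms with $k_m\ge2$ and lowering each by one. So $L$ is invertible, and each row of $L^{-1}$ has at most $2^M$ nonzero entries, all equal to $\pm1$.

OLS on $T$ returns the vector $\bar y$ of cell means. Therefore $X=TL$ has full column rank, and OLS on $X$ returns $\hat\alpha=L^{-1}\bar y$. The cell means are independent and normal, with means $(L\alpha^0)_j$ and variances at most $\sigma^2/N$. Hence

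$$
\hat\alpha_k-\alpha^0_k\ \text{ is centered normal with variance at most }\ 2^M\sigma^2/N. \tag{A.1}
$$

*Step 2: The Puffer LASSO thresholds OLS.* Since $\hat\alpha=VD^{-1}U'y$, we have $Fy=UV'\hat\alpha$. Also $FX=UV'$, and this matrix preserves lengths. The objective in (2.2) therefore equals

$$
\sum_k\big\{(\hat\alpha_k-a_k)^2+\lambda_n|a_k|\big\}.
$$

Minimizing each term gives $\widetilde\alpha_k=\operatorname{sign}(\hat\alpha_k)\max\{|\hat\alpha_k|-\lambda_n/2,\,0\}$.

*Step 3: Union bound.* Suppose $\|\hat\alpha-\alpha^0\|_\infty\le\lambda_n/2$. If $\alpha^0_k=0$, then $\widetilde\alpha_k=0$. If $\alpha_k^0\ne0$, then $|\alpha^0_k|>\lambda_n$, so $\hat\alpha_k$ has the sign of $\alpha^0_k$ and survives the threshold. Thus all signs are correct. By (A.1), the supposition fails with probability at most

$$
2K\exp\left(-\frac{(\lambda_n/2)^2N}{2\cdot2^M\sigma^2}\right)=\delta_n,
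$$

which proves (2.3).

Finally, $\lambda_n\le c$ for large $n$, and $N\ge\rho n/K$ with probability tending to one. On that event, because $2^M\le K<n$,

$$
\delta_n\le2n\exp\left(-\frac{\rho\,n\lambda_n^2}{8\sigma^2K^2}\right). \tag{A.2}
$$

The right side tends to zero, since $n\lambda_n^2/(K^2\log n)\to\infty$ by Assumptions 1 and 4. ∎

**Remark 2.** BCD's introductory example codes the control as an intercept, while their formal design is (2.1). The proof covers both. With an intercept, $\hat\alpha_0=\bar y_0$, and for $k\ne0$ each $\bar y_j$ in Step 1 becomes $\bar y_j-\bar y_0$. The control mean cancels unless $B(k)=\{k\}$, in which case only two means appear. So (A.1) still holds.

**Proof of Proposition 2.2.** Let $\eta^*:=(Z'Z)^{-1}Z'y$ be the vector of mean outcomes in the true pools. The pools are disjoint. So by (2.4), given $T$, the coordinates of $\eta^*-\eta^0$ are independent centered normals with variances at most $\sigma^2/N_*$. The tail bound gives

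$$
\mathrm P\big(\|\eta^*-\eta^0\|_\infty>\sigma\sqrt{2u/N_*}\mid T\big)\le2se^{-u}.
$$

By (2.3), outside an event of conditional probability at most $\delta_n$, we have $\widehat S_{TVA}=S_{TVA}$ and hence $\hat\eta=\eta^*$. This proves the first claim. For the second, take $u=\log n$ and use $s\le K=o(n)$, Assumption 5, and (A.2). ∎

**Proof of Proposition 2.3.** Given $T$ with $N\ge1$, the vector $\sigma^{-1}(Z'Z)^{1/2}(\eta^*-\eta^0)$ is exactly $\mathcal N(0,I_s)$. For large $n$, it equals $\widehat W$ except on an event of conditional probability at most $\delta_n$. Averaging over $T$, the total variation distance is at most $\mathrm P(N<\rho n/K)$ plus the right side of (A.2). Both terms vanish.

The last claim follows from Slutsky's theorem, because $\sqrt n(\hat\eta-\eta^0)=\sigma(Z'Z/n)^{-1/2}\,\widehat W$ with probability tending to one. ∎
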